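# Asymptotically Minimum Heavy-Traffic Delay for Load-Balancing in High-Density Wireless Networks with Best-Rate Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the assignment of flows of bounded size to $M$ access points (APs) with fading channels, where each AP serves a flow with the best current rate and breaks ties at random. Li, Kong and Wang proved that Join-the-Least-Workload (JLW) minimizes the mean workload in heavy traffic. We ask how far its mean *flow delay* can be improved by changing only the load-balancing rule.

Suppose that the largest flows need $L\ge2$ slots and carry the load of $M_L\geq1$ APs. We show that the least heavy-traffic mean number of flows, per unit of minimum mean workload, is
$$\frac{2(1-\tau_L)}{L}+\frac{1-2\tau_L}{L\,M_L}+O(M_L^{-2}),\qquad \tau_L=\binom{2L}{L}4^{-L}.$$
For integer $M_L$, we give a formula whose error is exponentially small in $M_L$, and zero if $L=2$. The lower bound covers every policy that has a steady state. The matching policy retains optimal throughput and workload, but it *herds* the largest flows onto one AP at a time.

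When all flows have the same size, JLW has the largest heavy-traffic delay of all workload-optimal policies. Finally, we consider policies that do not see the size of an arriving flow, under size laws with decreasing mean residual life. Here plain herding is optimal up to an error exponentially small in $M$, and the supremum of the possible saving over JLW is exactly one ninth.

## I. Introduction

In a crowded venue, a wireless user can associate with any of many APs. The user then transfers a file and leaves. An association rule should support as much traffic as possible and finish each transfer quickly.

Li, Kong and Wang [1] studied this problem with independent fading for each flow and the best-rate scheduler of [2] at each AP. They showed that JLW is throughput-optimal and minimizes the mean workload in heavy traffic. Workload was their proxy for delay, which they examined only by simulation. By Little's law, however, mean delay is proportional to the number of flows, and a given workload can be held in few flows or in many. Their results therefore leave the minimum delay open.

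The closest results concern other schedulers. For first-come-first-served servers, Xie, Grosof and Scully [3] proved that it is heavy-traffic optimal to keep one long queue and feed it the largest jobs. Grosof, Scully and Harchol-Balter [4] solved the problem for shortest-remaining-processing-time servers. A best-rate AP is different: it serves a uniformly random flow, which is a randomized form of processor sharing. For processor sharing, joining the shortest queue performs very well in simulations [5], although that rule is known not to be optimal in every queueing model [6]. We know of no published tight delay bound for the model of [1].

Our answer comes from the following effect. Under random service, flows that arrive together keep similar residual sizes, and the AP is most crowded while those residuals are large. It can therefore pay to overload one AP while the others drain. Such herding is usually regarded as a malfunction [7]. In dense networks it beats both JLW and the analogue of the policy of [3], and our lower bound shows that almost nothing is left to gain.

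Several ingredients come from earlier work:

- We use the drift method of [8].
- Kelly and Laws [9], and Zhou, Tan and Shroff [10], showed that workload optimality requires keeping servers busy rather than balanced.
- Our separation of large flows is adapted from [3].
- Filling one buffer until another empties is the switched arrival system of [11].
- Overloaded processor sharing was analyzed in [12], and pairwise accounting of delay is familiar from round-robin scheduling [13].

The contributions and the organization of the paper are as follows.

- Section II states the model.
- Section III computes the heavy-traffic delay of JLW, and shows that for equal flow sizes no workload-optimal policy is worse.
- Section IV presents the herding policies and the matching lower bounds. Section V evaluates them.
- Sections VI and VII contain the main proofs.

*Notation.* Vectors are bold, $\mathbf e_k$ is the $k$th unit vector, $z^\pm=\max(\pm z,0)$, and $\Delta V=V[t+1]-V[t]$. For $\mathbf x\in\mathbb R^L$, with $x_k=0$ for $k>L$, let
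$$N(\mathbf x)=\sum_kx_k,\qquad W(\mathbf x)=\sum_kkx_k,\qquad (D\mathbf x)_k=x_{k+1}-x_k .$$
Then $W(D\mathbf x)=-N(\mathbf x)$. A ratio whose denominator is the number of flows at an empty AP is taken to be zero.

## II. System Model

We use the slotted model of [1] with $M\ge2$ APs. The numbers of arriving flows are i.i.d. over slots, with mean $\lambda$ and upper bound $A_{\max}$. Packet counts $F$ are i.i.d., bounded, and independent of the numbers of arrivals.

The *size* of a flow is $S=\lceil F/c_{\max}\rceil$, where $c_{\max}$ is the peak channel rate. It has law $\boldsymbol\pi$ on $\{1,\dots,L\}$, with $L\ge2$, $\pi_L>0$ and mean $w$. The total size arriving in a slot is $\nu_\Sigma$, with mean $\rho=\lambda w=M-\epsilon$.

Each flow is assigned permanently to an AP on arrival and can be served from the next slot. Channel rates are independent over flows and slots, with a law that depends only on the AP. The peak rate has positive probability. Fix $q\in(0,1)$ such that, at every AP, a flow misses the peak rate with probability at most $q$. **Throughout, each AP serves a flow with the largest current rate and breaks ties uniformly**, as in [1].

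Let $X_{m,k}$ count the flows at AP $m$ that need $k$ more slots at the peak rate. The number of flows at that AP is $N_m=N(\mathbf X_m)$, and its workload is $W_m=W(\mathbf X_m)$. A subscript $\Sigma$ denotes a sum over APs.

A policy may use the entire history, the current channels, the sizes of arriving flows, and randomization. It is *size-blind* if its assignments in a slot do not use the sizes of the flows arriving in that slot. JLW, which sends all arrivals to an AP of least workload, is size-blind. So are the other two policies studied in [1].

Let $\mathcal F_t$ be the history before the arrivals and channel draws of slot $t$. Let $a_{m,k}$ be the conditional mean, given $\mathcal F_t$, of the number of size-$k$ flows sent to AP $m$. Then $\sum_m\mathbf a_m=\lambda\boldsymbol\pi$. Under a size-blind policy, each $\mathbf a_m$ is a multiple of $\boldsymbol\pi$.

By symmetry, the served flow is uniformly distributed and independent of the largest rate. That rate equals $c_{\max}$ except with probability at most $q^{N_m}$. Hence
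$$\mathbb E[\Delta\mathbf X_m\mid\mathcal F_t]=\mathbf a_m+\frac{D\mathbf X_m}{N_m}+O(q^{N_m}).\tag{1}$$

A policy is *admissible* if, for some initial distribution, the law of $(\mathbf X_m[t])_m$ is constant in time and has finite mean. Unconditional expectations refer to such a steady state.

In heavy traffic, $\epsilon\downarrow0$ and $\operatorname{Var}(\nu_\Sigma)\to\sigma^2>0$, while $M$, $A_{\max}$ and the packet and channel laws stay fixed. Policies may depend on $\epsilon$. **Limits in $M$ are always taken after this limit.**

Every admissible family satisfies
$$\liminf_{\epsilon\downarrow0}\epsilon\,\mathbb E[W_\Sigma]\ge\sigma^2/2;\tag{2}$$
see [1, Proposition 5], or (8) below. A family is *workload-optimal* if $\epsilon\mathbb E[W_\Sigma]\to\sigma^2/2$. We define its *delay constant* as
$$\liminf_{\epsilon\downarrow0}\frac{2\epsilon}{\sigma^2}\,\mathbb E[N_\Sigma].$$
The mean flow delay is $\mathbb E[N_\Sigma]/\lambda$. Let $\kappa^*$ be the infimum of the delay constant over admissible families, and let $\kappa^{\rm b}$ be the infimum over size-blind admissible families.

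## III. Delay Deficiency of the JLW Algorithm

We first find the benchmark.

**Proposition 1.** Under JLW, $2\epsilon\,\mathbb E[N_\Sigma]/\sigma^2$ converges to
$$\kappa_{\rm JLW}=\frac{2w}{\mathbb E[S(S+1)]}.\tag{3}$$

Equal flow sizes might appear to be the best case for balancing. The next result shows the opposite.

**Proposition 2.** If $S\equiv L$, every admissible policy satisfies
$$\mathbb E[N_\Sigma]\le\kappa_{\rm JLW}\,\mathbb E[W_\Sigma]+O(1),$$
uniformly in $\epsilon$. Thus JLW has the largest delay constant of all workload-optimal families.

Both propositions are proved in the Appendix.

## IV. Delay-Efficient Load-Balancing Design

### A. Herding Algorithms

Fix $\eta\in(0,1/2]$ and put $\delta=\eta/(4M^2)$. Call AP $m$ *low* if $W_m<\delta W_\Sigma$. At least one AP is not low. In the algorithms below, ties between APs are broken by index.

---

**Herding Algorithm.** Maintain a target AP $J$. At the start of each slot, if some AP is low, reset $J$ to the AP of least workload. Otherwise leave $J$ unchanged. Send all arriving flows to $J$.

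---

Like JLW, this algorithm broadcasts one AP identifier and needs no traffic or channel statistics.

The size-aware version reserves $n$ APs for large flows. By the *top share $\phi$*, we mean the largest flows that together carry a fraction $\phi$ of the mean arriving work, with independent randomization at the boundary size.

---

**Split-and-Herd Algorithm, SH($n$), for $1\le n<M$.** Designate $n$ *herd* APs and $M-n$ *express* APs. In each slot:

1. If some herd AP is low, reset the target $J$ to the herd AP of least workload. Otherwise keep the current herd AP as target.
2. Set $\phi=(n-\eta)/M$ if all express APs are low, and $\phi=(n+\eta)/M$ otherwise.
3. Send the top share $\phi$ to $J$, and all other flows to the express AP $I$ of least workload.

We write SH($M$) for the Herding Algorithm.

---

Neither algorithm gives up the stability or the workload optimality of JLW.

**Proposition 3.** For $1\le n\le M$, SH($n$) has finite long-run mean workload and is admissible whenever $\rho<M$. For each fixed $\eta$, it is workload-optimal.

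*Proof:* See Section VI. ∎

To state the delay, let $G_k$ and $G'_l$ be independent sums of $k$ and $l$ unit-mean exponential variables. Define
$$h(k,l)=2\,\mathbb E[\min(G_k,G'_l)],\qquad h(\mathbf x,\mathbf y)=\sum_{k,l}x_ky_l\,h(k,l).$$

Let $\mathbf p$ be a size law with $p_L>0$, and let $\mathbf p^{(j)}=(p_{k+j})_{k=1}^L$. This vector describes a cohort of flows after each has received $j$ units of service. For real $n\ge1$, put $b=n/W(\mathbf p)$ and
$$\mathbf g=b\sum_{j=0}^{L-1}(1+\theta)^{-j-1}\mathbf p^{(j)},\tag{4}$$
where $\theta\ge0$ is chosen so that $N(\mathbf g)=1$. There is exactly one such $\theta$, since $N(\mathbf g)$ decreases from $n$ to $0$ as $\theta$ grows.

From (4),
$$b\mathbf p+D\mathbf g=\theta\mathbf g,\qquad \theta=\frac{n-1}{W(\mathbf g)}\ge\frac{n-1}{L}.\tag{5}$$
By (1), $\mathbf g$ is the composition that is preserved while an AP receives work at rate $n$. Set
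$$\kappa(\mathbf p,n)=\frac{h(\mathbf p,\mathbf g)}{W(\mathbf p)W(\mathbf g)},\qquad
\kappa(\mathbf p,\infty)=\frac{h(\mathbf p,\mathbf p)}{W(\mathbf p)^2}.\tag{6}$$

**Proposition 4.** Let $\mathbf p$ be the size law of the top share $n/M$. Under SH($n$),
$$\limsup_{\epsilon\downarrow0}\left|\frac{2\epsilon}{\sigma^2}\mathbb E[N_\Sigma]-\kappa(\mathbf p,n)\right|\le C\sqrt\eta,$$
where $C$ does not depend on $\eta$.

*Proof:* See Section VII-C. ∎

Letting $\eta$ decrease slowly enough with $\epsilon$ therefore gives a workload-optimal family with delay constant $\kappa(\mathbf p,n)$.

### B. Matching Lower Bounds

Let $M_L=ML\pi_L/w$ be the limiting load of the size-$L$ flows. For a fixed size law, $M_L$ is proportional to $M$.

**Proposition 5.** For every $M$ and every size law, $\kappa^*\ge\kappa(\mathbf e_L,\infty)$. If $M_L\ge1$, then
$$\kappa(\mathbf e_L,M_L)-Ce^{-cM_L}\le\kappa^*\le\kappa(\mathbf e_L,\lfloor M_L\rfloor),$$
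where $C$ and $c>0$ depend only on $L$. For $L=2$, one can take $C=0$.

A size law has *decreasing mean residual life* (DMRL) if $\mathbb E[S-j\mid S>j]$ is nonincreasing for $0\le j<L$. Examples include constant sizes, uniform laws and all laws on $\{1,2\}$.

**Proposition 6.** If $\boldsymbol\pi$ is DMRL, then $\kappa^{\rm b}\ge\kappa(\boldsymbol\pi,\infty)$ and
$$\kappa(\boldsymbol\pi,M)-Ce^{-cM}\le\kappa^{\rm b}\le\kappa(\boldsymbol\pi,M),$$
where $C$ and $c>0$ depend only on $\boldsymbol\pi$. For $L=2$, one can take $C=0$.

*Proof of Propositions 5 and 6:* The upper bounds follow from Proposition 4 with $n=\lfloor M_L\rfloor$ and $n=M$, respectively. The lower bounds are proved in Section VII-D. ∎

**Corollary 1.** Let $\tau_L=\binom{2L}{L}4^{-L}$. For $M_L\geq1$,
$$\kappa^*=\frac{2(1-\tau_L)}{L}+\frac{1-2\tau_L}{L\,M_L}+O(M_L^{-2}),\tag{7}$$
with an implied constant depending only on $L$. If $S\equiv2$, then for every $M$,
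$$\kappa^*=\frac58+\frac{1}{4\left(M+2+\sqrt{M^2+8M}\right)}.$$

*Proof:* Size-biasing $G_L$ gives
$$h(L,L)=4L\Pr\{G_{L+1}<G_L'\}=4L\Pr\{\mathrm{Bin}(2L,\tfrac12)>L\}=2L(1-\tau_L).$$
By (10) below, $h(L,L-1)=h(L,L)-1$. From (4) and (6),
$$\kappa(\mathbf e_L,n)-\kappa(\mathbf e_L,\infty)=
\frac{\sum_{j=0}^{L-1}(1+\theta)^{-j}\left[h(L,L-j)-\frac{L-j}{L}h(L,L)\right]}{L\sum_{j=0}^{L-1}(1+\theta)^{-j}(L-j)}.$$
The bracket is $0$ for $j=0$ and $1-2\tau_L$ for $j=1$. By (4) and (5), $W(\mathbf g)=L-O(1/n)$, so $\theta=n/L+O(1)$. Proposition 5 now gives (7).

If $S\equiv2$, then $M_L=M$, and $y=1+\theta$ solves $2y^2=M(y+1)$. The last display equals $1/(16y+8)$, which gives the stated value. ∎

**Corollary 2.** For every DMRL size law and every $M\ge2$,
$$\tfrac89\,\kappa_{\rm JLW}\le\kappa^{\rm b}<\kappa_{\rm JLW}.$$
The constant $8/9$ is best possible.

*Proof:* By Lemma 2 below, $\kappa(\boldsymbol\pi,M)<\kappa(\boldsymbol\pi,1)=\kappa_{\rm JLW}$.

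Let $G,G'$ be independent copies of $G_S$. Then $\mathbb E[G]=w$ and $\mathbb E[G^2]=\mathbb E[S(S+1)]$, so
$$\frac{\kappa(\boldsymbol\pi,\infty)}{\kappa_{\rm JLW}}=\frac{\mathbb E[\min(G,G')]\,\mathbb E[G^2]}{w^3}.$$
Put $H(u)=\Pr\{G>u\}$ and $T(u)=\int_u^\infty H$. As in Sz.-Nagy's inequality [14], Cauchy–Schwarz gives
$$\tfrac49w^3=\left(\int_0^\infty\sqrt T\,H\right)^2\le\int_0^\infty T\int_0^\infty H^2=\tfrac12\mathbb E[G^2]\,\mathbb E[\min(G,G')].$$
The ratio is therefore at least $8/9$.

If $S$ is uniform on $\{1,\dots,L\}$, then $G/L$ converges in law, with its second moment, to a uniform variable on $[0,1]$. The ratio tends to $(1/3)^2/(1/2)^3=8/9$. For each $L$, Proposition 6 gives $\kappa^{\rm b}\to\kappa(\boldsymbol\pi,\infty)$ as $M\to\infty$. ∎

SH($1$) is the analogue of the policy of [3]. By Lemma 2, its limiting constant $\kappa(\mathbf e_L,1)=2/(L+1)$ is strictly suboptimal whenever $M_L\ge2$.

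## V. Numerical Results

The table evaluates (3) and Corollary 1; no simulation is involved. The last row uses the default size law of the experiments in [1].

| Size law | $M$ | $\kappa_{\rm JLW}$ | $\kappa^*$ | Delay saved |
|---|---|---|---|---|
| $S\equiv2$ | $2$ | 0.6667 | 0.6545 | 1.8% |
| $S\equiv2$ | $5$ | 0.6667 | 0.6416 | 3.8% |
| $S\equiv2$ | $\to\infty$ | 0.6667 | 0.6250 | 6.3% |
| $S\equiv7$ | $\to\infty$ | 0.2500 | 0.2259 | 9.7% |
| $\pi_1=15/19,\ \pi_{20}=4/19$ | $\to\infty$ | 0.1111 | 0.0875 | 21.3% |

With size information, the improvement factor is unbounded. If almost all flows have size $1$, then $\kappa_{\rm JLW}$ is close to $1$, whereas $\lim_{M\to\infty}\kappa^*<2/L$.

## VI. Throughput and Workload Analysis

From now on, $O(\cdot)$ hides constants that do not depend on $\epsilon$. Constants written $C$ or $c$ do not depend on $\eta$ either. We use two standard facts.

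**(F1)** If $V[t]$ and $V[t+1]$ have the same law and $(\Delta V)^+$ is integrable, then $\mathbb E[\Delta V]=0$. To see this, truncate $V$ and apply monotone convergence to the positive and negative parts of its increment.

**(F2)** Suppose that a countable Markov chain has functions $V,f\ge0$ such that the conditional drift of $V$ is at most $K-f$ for a constant $K$. Then $K$ bounds both the long-run mean of $f$ from any state and its mean under any stationary law. If $f$ has finite sublevel sets, a stationary law exists [15].

For our algorithms, the Markov state consists of the residual packet counts and the target.

Let $U_m\in\{0,1\}$ indicate that service does not reduce the workload of AP $m$. Put $\alpha_m=W(\mathbf a_m)$ and $u_m=\mathbb E[U_m\mid\mathcal F_t]$. Then
$$\mathbb E[\Delta W_m\mid\mathcal F_t]=\alpha_m-1+u_m,\qquad u_m\le q^{W_m/L}.$$
In particular, $W_mu_m$ and $W_m^2u_m$ are bounded.

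For any admissible policy, (F1) applied to $W_\Sigma$ gives $\mathbb E[U_\Sigma]=\epsilon$. Applied to $W_\Sigma^2$, it gives
$$2\epsilon\,\mathbb E[W_\Sigma]=\operatorname{Var}(\nu_\Sigma)+2\,\mathbb E[W_\Sigma U_\Sigma]+O(\epsilon).\tag{8}$$

We now prove Proposition 3.

*Step 1: low APs receive extra work.* Let $Z_m=(\delta W_\Sigma-W_m)^+$ and $Z=\max_mZ_m$. For $0\le z<Z$, the set $\mathcal B=\{m:Z_m>z\}$ is nonempty and omits at least one AP. We claim that it receives a share of at least $(|\mathcal B|+\eta)/M$ of the mean arriving work.

If $\mathcal B$ meets the herd group, it contains $J$. If it meets the express group, it contains $I$. It therefore receives all the work when $n=M$, or when it meets both groups.

Otherwise, $\mathcal B$ lies in one group, say of $k$ APs, and receives that group's share. If $|\mathcal B|<k$, this share is at least $(k-\eta)/M\ge(|\mathcal B|+\eta)/M$. If $|\mathcal B|=k$, that group is entirely low and the other is not, so the share is $(k+\eta)/M$. This proves the claim.

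Integrating the claim against $dz$ and $2z\,dz$ gives
$$\sum_mZ_m^i\left(\alpha_m-\frac\rho M\right)\ge\frac{\rho\eta}{M}Z^i,\qquad i=1,2.\tag{9}$$
JLW also satisfies (9), so the rest of this section applies to it as well.

*Step 2: stability.* Let $d=\mathbb E[\Delta W_\Sigma\mid\mathcal F_t]\le\rho$ and
$$\omega_m=W_\Sigma-Z_m/\delta=\min(W_\Sigma,W_m/\delta).$$
Increments are bounded, so the conditional drift of $\frac12W_\Sigma^2+\frac1{2\delta}\sum_mZ_m^2$ is
$$\sum_m\omega_m\left(\alpha_m-\frac\rho M\right)-\frac\epsilon M\sum_m\omega_m+\sum_m\omega_mu_m+d\sum_mZ_m+O(1).$$
By (9), the first term is at most $-4\rho MZ$. The second is at most $-\epsilon W_\Sigma/M$, since some AP is not low. The third is $O(1)$, and the fourth is at most $\rho MZ$.

The drift is thus at most $-\epsilon W_\Sigma/M+O(1)$. By (F2), the system is stable and admissible for every $\epsilon>0$.

*Step 3: workload optimality.* Let $\epsilon\le\eta/4$, so that $\rho/M\ge3/4$. By (9), the conditional drift of $\frac13\sum_mZ_m^3$ is at most
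$$\left(\delta M^2+\epsilon-\frac{\rho\eta}M\right)Z^2+O(Z+1)\le-\frac\eta8Z^2+O(1).$$
Hence $\mathbb E[Z^2]=O(1)$ by (F2). Since $\delta W_\Sigma\le W_m+Z$,
$$\delta\,\mathbb E[W_\Sigma U_m]\le\sqrt{\mathbb E[(W_m+Z)^2U_m]\;\mathbb E[U_m]}=O(\sqrt\epsilon).$$
Substituting this into (8) completes the proof. ∎

## VII. Heavy-Traffic Delay Analysis

### A. Drift Identities

**Lemma 1.** Let $V:\mathbb R^L\to\mathbb R$ have a Lipschitz gradient, with $\nabla V(\mathbf 0)=\mathbf 0$. Uniformly over admissible policies,
$$\mathbb E\left\langle\nabla V(\mathbf X_m),\ \mathbf a_m+\frac{D\mathbf X_m}{N_m}\right\rangle=O(1).$$

*Proof:* Bounded increments give $\Delta V=\langle\nabla V,\Delta\mathbf X_m\rangle+O(1)$, which is integrable. Apply (F1) and (1). The error in (1) contributes $O(N_mq^{N_m})=O(1)$. ∎

For $u\ge0$, we have
$$\mathbb E[\min(u,G'_l)-\min(u,G'_{l-1})]=\int_0^u\frac{e^{-v}v^{l-1}}{(l-1)!}\,dv=\Pr\{G_l'<u\}.$$
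Consequently,
$$h(k,l)-h(k,l-1)=2\Pr\{G'_l<G_k\}.\tag{10}$$
Thus $h$ is concave in each argument, and it vanishes when either argument is zero. Symmetrizing (10) in $k$ and $l$ also gives
$$h(\mathbf x,D\mathbf x)=-N(\mathbf x)^2.$$

Applying Lemma 1 to $\frac12h(\mathbf x,\mathbf x)$ and to $\frac12W(\mathbf x)^2$ now yields
$$\mathbb E[N_m]=\mathbb E[h(\mathbf a_m,\mathbf X_m)]+O(1),\qquad
\mathbb E[W_m]=\mathbb E[\alpha_mW_m]+O(1).\tag{11}$$
The ratio of flows to workload is therefore determined by what arriving flows find at their APs. The next lemma shows that, for DMRL laws, it is best for them to find flows that have received no service.

**Lemma 2.** If $\mathbf p$ is DMRL, the numbers
$$r_j=\frac{h(\mathbf p,\mathbf p^{(j)})}{W(\mathbf p)W(\mathbf p^{(j)})},\qquad 0\le j<L,$$
are strictly increasing. Moreover, $\kappa(\mathbf p,n)$ decreases strictly in $n$, from $2\mathbb E_{\mathbf p}[S]/\mathbb E_{\mathbf p}[S(S+1)]$ at $n=1$ to $r_0=\kappa(\mathbf p,\infty)$.

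*Proof:* Let $S$ have law $\mathbf p$. Put $T_j=\mathbb E[(S-j)^+]=W(\mathbf p^{(j)})$ and $\psi_l=2\Pr\{G'_l<G_S\}$. The sequence $\psi_l$ is strictly decreasing. By (10) and summation by parts,
$$W(\mathbf p)\,r_j=\frac1{T_j}\sum_{l\ge1}\psi_l\Pr\{S\ge j+l\}
=\psi_1-\sum_{l\ge1}(\psi_l-\psi_{l+1})\frac{T_{j+l}}{T_j}.$$

The ratio $T_{j+1}/T_j=1-1/\mathbb E[S-j\mid S>j]$ is nonincreasing, so each $T_{j+l}/T_j$ is nonincreasing in $j$. In passing from $j$ to $j+1\le L-1$, the ratio with $l=L-1-j$ drops from a positive value to zero. Hence $r_j<r_{j+1}$.

By (4), $\kappa(\mathbf p,n)$ is the average of the $r_j$ with weights proportional to $T_j(1+\theta)^{-j}$. As $n$ grows, $\theta$ increases strictly to infinity. This gives the monotonicity and the limit.

At $n=1$, we have $g_l=\Pr\{S\ge l\}/W(\mathbf p)$ and $h(b\mathbf p,\mathbf g)=-h(D\mathbf g,\mathbf g)=1$. Thus $\kappa(\mathbf p,1)=1/W(\mathbf g)$, which is the stated value. ∎

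### B. State-Space Collapse

Under herding, the quantity that collapses is the composition of the target AP. Fix any $\mathbf p$ and $n$ as in (4), and write
$$\mathbf x_\perp=\mathbf x-\frac{W(\mathbf x)}{W(\mathbf g)}\,\mathbf g.$$

**Lemma 3.** There are an inner product $\langle\cdot,\cdot\rangle_*$ and a constant $c>0$ such that, for every nonzero $\mathbf x\ge\mathbf0$,
$$\left\langle\mathbf x_\perp,\left(b\mathbf p+\frac{D\mathbf x}{N(\mathbf x)}\right)_{\!\perp}\right\rangle_*\le-\frac{c\,\|\mathbf x_\perp\|_*^2}{N(\mathbf x)}.$$

*Proof:* Let $Q\mathbf v=D(\mathbf v-N(\mathbf v)\mathbf g)$. Then $Q\mathbf g=\mathbf 0$ and $W(Q\mathbf v)=0$. By (5), the second argument of the inner product equals $Q\mathbf x_\perp/N(\mathbf x)$.

Put $\gamma_k=\sum_{l\ge k}g_l$, which is positive for $k\le L$. For a vector $\mathbf v$, let $z_k=\gamma_k^{-1}\sum_{l\ge k}v_l$, and define $\|\mathbf v\|_*^2=\sum_k\gamma_kz_k^2$. With $\gamma_{L+1}z_{L+1}=0$,
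$$\begin{aligned}
\langle\mathbf v,Q\mathbf v\rangle_*&=\sum_kz_k(\gamma_{k+1}z_{k+1}-\gamma_kz_k+g_kz_1)\\
&=-\frac12\sum_{k<L}\gamma_{k+1}(z_{k+1}-z_k)^2-\frac12\sum_kg_k(z_k-z_1)^2 .
\end{aligned}$$
This vanishes only when $\mathbf v$ is a multiple of $\mathbf g$. It is therefore negative definite on the subspace $W(\mathbf v)=0$, which contains $\mathbf x_\perp$. ∎

### C. Upper Bound Analysis

We prove Proposition 4. Let $\epsilon\le\eta/4$. By the construction of the top share, $\|\mathbf a_J-b\mathbf p\|\le C\eta$.

*Step 1: the target.* Choose $C_0$ such that $\|\mathbf x_\perp\|_*\le C_0W(\mathbf x)$ for all $\mathbf x\ge\mathbf0$. Define
$$R=\|(\mathbf X_J)_\perp\|_*,\qquad B=(R-C_0\delta W_\Sigma)^+.$$
A new target is low, so a change of target resets $B$ to zero.

Let $R'$ be the value of $R$ in the next slot, computed at the current target. Put $\zeta=R'-R-C_0\delta\Delta W_\Sigma$, which is bounded. Whether or not the target changes,
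$$B[t+1]^2\le(B+\zeta)^2.$$

On $\{B>0\}$, apply
$$\|\mathbf v+\mathbf d\|_*\le\|\mathbf v\|_*+\frac{2\langle\mathbf v,\mathbf d\rangle_*+\|\mathbf d\|_*^2}{2\|\mathbf v\|_*}$$
together with (1) and Lemma 3. This gives
$$\mathbb E[\zeta\mid\mathcal F_t]\le-\frac{cR}{N_J}+C\eta+O(q^{N_J})+\frac{O(1)}R.$$
Since $B\le R\le C_0LN_J$, we obtain, in every state,
$$\mathbb E[\Delta(B^2)\mid\mathcal F_t]\le-\frac{2cB^2}{N_J}+C\eta W_\Sigma+O(1).$$

The positive part of $\Delta(B^2)$ is $O(W_\Sigma+1)$, so (F1) applies and gives
$$\mathbb E[B^2/N_J]\le C\eta\,\mathbb E[W_\Sigma]+O(1).$$
By Cauchy–Schwarz, $N_J\le W_\Sigma$, and $R\le B+C_0\delta W_\Sigma$,
$$\mathbb E[R]\le C\sqrt\eta\,\mathbb E[W_\Sigma]+O\!\left(\sqrt{\mathbb E[W_\Sigma]}\right).\tag{12}$$

*Step 2: the express APs.* Suppose that $n<M$. Only $I$ receives express traffic. Its inflow $\alpha_I$ is at most $M-n-\eta$, except when all express APs are low, in which case it is at most $M-n+\eta$.

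Summing the second identity in (11) over the express APs gives
$$(M-n)\mathbb E[W_I]\le(M-n-\eta)\mathbb E[W_I]+2\eta\delta\,\mathbb E[W_\Sigma]+O(1).$$
Hence $\mathbb E[W_I]\le2\delta\,\mathbb E[W_\Sigma]+O(1)$.

*Step 3: the number of flows.* Let $\ell(\mathbf a,\mathbf x)=h(\mathbf a,\mathbf x)-\kappa(\mathbf p,n)W(\mathbf a)W(\mathbf x)$. By (11),
$$\mathbb E[N_\Sigma]-\kappa(\mathbf p,n)\mathbb E[W_\Sigma]=\sum_m\mathbb E[\ell(\mathbf a_m,\mathbf X_m)]+O(1).$$
Only $J$ and, if $n<M$, $I$ contribute to the sum.

Since $\ell(b\mathbf p,\mathbf g)=0$, the term for $J$ has absolute value at most $CR+C\eta W_\Sigma$. The term for $I$ has absolute value at most $CW_I$. The result follows from (12), Step 2 and Proposition 3. ∎

### D. Lower Bound Analysis

We treat Propositions 5 and 6 together:

- For an arbitrary policy, take $\mathbf p=\mathbf e_L$ and $n=M_L$.
- For a size-blind policy, take $\mathbf p=\boldsymbol\pi$ and $n=M$.

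In both cases $\mathbf p$ is DMRL. The vectors $\mathbf p^{(0)},\dots,\mathbf p^{(L-1)}$ form a triangular basis, so we may write $\mathbf x=\sum_j\xi_j(\mathbf x)\mathbf p^{(j)}$. With $b=n/W(\mathbf p)$, we have
$$\xi_j(\mathbf a_m)\ge0\ \text{ for all }j,\qquad \xi_0(\mathbf a_m)\le b,\qquad
h(\mathbf a_m,\mathbf X_m)\ge\alpha_m\frac{h(\mathbf p,\mathbf X_m)}{W(\mathbf p)}.\tag{13}$$
For a size-blind policy, the last relation is an equality. For an arbitrary policy, it follows from $h(k,l)\ge(k/L)h(L,l)$, which holds by concavity.

*Step 1: reduction to one linear function.* For a candidate constant $\kappa>0$, let
$$f(\mathbf x)=\kappa W(\mathbf x)-\frac{h(\mathbf p,\mathbf x)}{W(\mathbf p)}.$$
By (11), (13) and $\alpha_m\le M$,
$$\mathbb E[N_m]\ge\kappa\,\mathbb E[W_m]-M\,\mathbb E[f(\mathbf X_m)^+]-O(1).$$
It suffices to prove that
$$\mathbb E\left[\frac{(f(\mathbf X_m)^+)^2}{N_m}\right]=O(1).\tag{14}$$
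Indeed, Cauchy–Schwarz then gives $\mathbb E[f(\mathbf X_m)^+]=O(\sqrt{\mathbb E[W_\Sigma]})$. By (2), the delay constant is at least $\kappa$.

*Step 2: the coordinates are nearly nonnegative.* Take $V=\frac12\sum_j(\xi_j^-)^2$. By (13), $\langle\nabla V,\mathbf a_m\rangle\le0$. Also $\xi_j(D\mathbf x)=\xi_{j-1}(\mathbf x)-\xi_j(\mathbf x)$, with $\xi_{-1}=0$. Therefore
$$\langle\nabla V,D\mathbf x\rangle\le\sum_j\xi_j^-\xi_{j-1}^--\sum_j(\xi_j^-)^2\le-c\sum_j(\xi_j^-)^2.$$
Lemma 1 gives $\mathbb E[\sum_j(\xi_j(\mathbf X_m)^-)^2/N_m]=O(1)$.

It follows that (14) holds for *every linear function that is nonpositive on all the vectors $\mathbf p^{(j)}$*. Since
$$f(\mathbf p^{(j)})=W(\mathbf p^{(j)})(\kappa-r_j),$$
Lemma 2 shows that $\kappa=r_0$ qualifies. This proves the lower bound $\kappa(\mathbf p,\infty)$ in both propositions.

*Step 3: using the finite arrival rate.* A policy cannot fill an AP instantaneously, so some flows are served while the AP fills. To measure this loss, let $n\ge1$ and $r_0<\kappa<\kappa(\mathbf p,n)$. Define
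$$\mathsf A\mathbf x=bN(\mathbf x)\mathbf p+D\mathbf x,\qquad f_s(\mathbf x)=f(e^{s\mathsf A}\mathbf x),\qquad \varphi_j(s)=f_s(\mathbf p^{(j)}).$$
Note that $\varphi_0(0)>0$. Suppose that there is an $s_0>0$ such that
$$\varphi_0\ge0\ \text{ and }\ \varphi_1,\dots,\varphi_{L-1}\le0\ \text{ on }[0,s_0],\qquad\varphi_0(s_0)=0.\tag{15}$$

Consider
$$V(\mathbf x)=\int_0^{s_0}(f_s(\mathbf x)^+)^2\,ds,$$
which satisfies the hypotheses of Lemma 1. By (13) and (15), $f_s(\mathbf a_m)\le b\varphi_0(s)$. Thus, at a nonempty AP,
$$f_s\!\left(\mathbf a_m+\frac{D\mathbf X_m}{N_m}\right)\le\frac{f_s(\mathsf A\mathbf X_m)}{N_m}=\frac{\partial_sf_s(\mathbf X_m)}{N_m}.$$
Multiplying by $2f_s(\mathbf X_m)^+$ and integrating over $s$ gives
$$\left\langle\nabla V(\mathbf X_m),\ \mathbf a_m+\frac{D\mathbf X_m}{N_m}\right\rangle\le\frac{(f_{s_0}(\mathbf X_m)^+)^2-(f(\mathbf X_m)^+)^2}{N_m}.$$
By (15), Step 2 applies to $f_{s_0}$. Lemma 1 then yields (14).

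It remains to establish (15), which is a deterministic statement.

*Step 4: existence of $s_0$.* With $\varphi_L=0$, we have
$$\varphi_j'=bN(\mathbf p^{(j)})\varphi_0+\varphi_{j+1}-\varphi_j.\tag{16}$$
Since $\mathsf A\mathbf g=\theta\mathbf g$, evaluating $f_s$ at (4) gives
$$b\sum_{j=0}^{L-1}(1+\theta)^{-j-1}\varphi_j(s)=-\bigl(\kappa(\mathbf p,n)-\kappa\bigr)W(\mathbf g)e^{\theta s}<0.\tag{17}$$

First let $L=2$. By (17), $\varphi_1<0$ whenever $\varphi_0\ge0$. If $\varphi_0$ stayed positive forever, (16) would give $\varphi_1(s)\ge\varphi_1(0)e^{-s}$. The left side of (17) would then have a nonnegative lower limit, which is impossible. So (15) holds at the first zero of $\varphi_0$. Letting $\kappa\uparrow\kappa(\mathbf p,n)$ proves the bounds with $C=0$.

Now let $L$ be arbitrary. All remaining constants depend only on $\mathbf p$. By Lemma 2, there are $n_0\ge2$ and $0<c_1\le C_1$ such that
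$$-C_1\le\varphi_j(0)\le-c_1,\qquad 1\le j<L,$$
for all $n\ge n_0$ and all $\kappa$ in the range considered.

Put $\Phi=\max_{j\ge1}|\varphi_j|$. While $\varphi_0\ge0$, (17) gives $\varphi_0\le\Phi/\theta$. By (5), $b/\theta\le2L$. Hence (16) implies
$$|\varphi_j'|\le(2L+2)\Phi,\qquad 1\le j<L.$$
This rate does not depend on $n$. Choose $s_1>0$ with $C_1(e^{(2L+2)s_1}-1)=c_1$. By Gronwall's inequality,
$$-2C_1\le\varphi_j\le0,\qquad 1\le j<L,$$
until time $s_1$ or the first zero of $\varphi_0$, whichever comes first.

Suppose that $\varphi_0$ has no zero in $[0,s_1]$. Then (17) at $s_1$, together with $W(\mathbf g)\ge1$, gives
$$\bigl(\kappa(\mathbf p,n)-\kappa\bigr)e^{\theta s_1}\le2C_1b/\theta\le4LC_1.$$
By (5), condition (15) therefore holds whenever
$$r_0<\kappa<\kappa(\mathbf p,n)-4LC_1e^{-s_1(n-1)/L}.$$
Letting $\kappa$ increase to the right endpoint proves the required lower bound. If this interval is empty, Step 2 already proves it. Finally, $\kappa(\mathbf p,n)\le\kappa(\mathbf p,1)$, so enlarging $C$ covers $1\le n<n_0$. ∎

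## VIII. Conclusions

For bounded flows under best-rate scheduling with uniform tie-breaking, we determined the minimum heavy-traffic delay to two terms as the number of APs grows. When the largest flows carry an integer load, our formula has an exponentially small error, and it is exact for $L=2$. These delays are approached without giving up throughput or workload optimality.

Two questions remain open. The first is the exact optimum at finite $M$ when $L\ge3$ or $M_L$ is not an integer. The second is whether the size-blind bound $8/9$ holds without the DMRL assumption.

## Appendix: Proofs for Section III

*Proof of Proposition 1.* By Section VI, JLW is workload-optimal and satisfies $\mathbb E[W_\Sigma U_\Sigma]=O(\sqrt\epsilon)$.

Let $Y_m=W_m-W_\Sigma/M$. The conditional drift of $\frac12\sum_mY_m^2$ is
$$\sum_mY_m(\alpha_m+u_m)+O(1)\le\rho\min_mY_m+O(1).$$
Since $\sum_mY_m=0$, (F1) gives $\mathbb E|Y_m|=O(1)$. This is the first-moment case of [1, Proposition 6].

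Applying (F1) to $Y_mX_{m,k}$ now gives
$$\mathbb E\left[X_{m,k}\left(\alpha_m-\frac\rho M+U_m-\frac{U_\Sigma}M\right)\right]=O(1).$$
Both $\epsilon\mathbb E[W_\Sigma]$ and $\mathbb E[W_\Sigma U_\Sigma]$ are bounded. Hence $\mathbb E[(\alpha_m-1)\mathbf X_m]=O(1)$.

Take $\mathbf p=\boldsymbol\pi$ and $n=1$ in (4), so that $\mathbf a_m=\alpha_mb\mathbf p$. Lemma 1 for $\frac12\|\mathbf x_\perp\|_*^2$, combined with Lemma 3, gives
$$c\,\mathbb E\left[\frac{\|(\mathbf X_m)_\perp\|_*^2}{N_m}\right]\le
\left\langle\mathbb E[(\alpha_m-1)\mathbf X_m]_\perp,\ b\mathbf p_\perp\right\rangle_*+O(1)=O(1).$$
By Cauchy–Schwarz, $\mathbb E\|(\mathbf X_m)_\perp\|_*=O(\epsilon^{-1/2})$. Finally,
$$N_m=\frac{W_m}{W(\mathbf g)}+N\bigl((\mathbf X_m)_\perp\bigr),\qquad W(\mathbf g)=\frac{\mathbb E[S(S+1)]}{2w}.$$
Summing over $m$ proves (3). ∎

*Proof of Proposition 2.* Let $y_k=\sum_{l\ge k}x_l$ and
$$V(\mathbf x)=\frac12\sum_ky_k^2-\frac{W(\mathbf x)^2}{2L}.$$
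Then $\langle\nabla V,\mathbf e_L\rangle=0$, and
$$\langle\nabla V,D\mathbf x\rangle=\frac{W(\mathbf x)N(\mathbf x)}L-\frac12\left(N(\mathbf x)^2+\sum_kx_k^2\right).$$
Every $\mathbf a_m$ is a multiple of $\mathbf e_L$. Lemma 1 and $\sum_kx_k^2\ge N(\mathbf x)^2/L$ therefore give
$$\frac2L\,\mathbb E[W_m]\ge\left(1+\frac1L\right)\mathbb E[N_m]-O(1).$$
Sum over $m$ and use $\kappa_{\rm JLW}=2/(L+1)$. ∎

## References

[1] B. Li, X. Kong and L. Wang. Optimal load-balancing for high-density wireless networks with flow-level dynamics. arXiv:1805.00158, 2018.

[2] P. van de Ven, S. Borst and S. Shneer. Instability of MaxWeight scheduling algorithms. *IEEE INFOCOM*, 2009.

[3] R. Xie, I. Grosof and Z. Scully. Heavy-traffic optimal size- and state-aware dispatching. *Proc. ACM Meas. Anal. Comput. Syst.* 8(1), 2024. arXiv:2312.16377.

[4] I. Grosof, Z. Scully and M. Harchol-Balter. Load balancing guardrails: Keeping your heavy traffic on the road to low response times. *Proc. ACM Meas. Anal. Comput. Syst.* 3(2), 2019. arXiv:1905.03439.

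[5] V. Gupta, M. Harchol-Balter, K. Sigman and W. Whitt. Analysis of join-the-shortest-queue routing for web server farms. *Performance Evaluation* 64, 2007.

[6] W. Whitt. Deciding which queue to join: Some counterexamples. *Operations Research* 34, 1986.

[7] M. Mitzenmacher. How useful is old information? *IEEE Trans. Parallel Distrib. Syst.* 11, 2000.

[8] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72, 2012.

[9] F. P. Kelly and C. N. Laws. Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling. *Queueing Systems* 13, 1993.

[10] X. Zhou, J. Tan and N. Shroff. Flexible load balancing with multi-dimensional state-space collapse: Throughput and heavy-traffic delay optimality. arXiv:1806.02939, 2018.

[11] C. Chase, J. Serrano and P. J. Ramadge. Periodicity and chaos from switched flow systems: Contrasting examples of discretely controlled continuous systems. *IEEE Trans. Automat. Control* 38, 1993.

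[12] A. Jean-Marie and P. Robert. On the transient behavior of the processor sharing queue. *Queueing Systems* 17, 1994.

[13] R. Motwani, S. Phillips and E. Torng. Nonclairvoyant scheduling. *Theoretical Computer Science* 130, 1994.

[14] B. Sz.-Nagy. Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* 10, 1941.

[15] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed., Chapters 12 and 14. Cambridge University Press, 2009.
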